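\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}

\begin{document}

\title{A triple-logarithm law for scores built from derivatives of a fractional process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivatives of a normalized fractional process with respect to its memory parameter $b$ are known to converge weakly for fixed $b>1/2$. We determine how far the restriction on $b$ can be relaxed for the self-normalized score built from the process and its first $M$ derivatives, when the innovations are i.i.d.\ with more than two moments. Along any sequence $b_T\to1/2$ the statistic is asymptotically $\chi^2$, but its supremum over $[1/2+\delta_T,1]$ diverges whenever $\delta_T\to0$, however slowly. Over a fixed compact interval in $(0,\infty)$ that contains $1/2$, the supremum grows like $2\log\log\log T$, it has an explicit Gumbel limit after centering, and the maximizer converges to $1/2$. The same law holds for the likelihood ratio test of no cointegration in the multifractional vector autoregressive model without lags, when the integration orders are known or replaced by root-$T$ consistent estimators. For Gaussian errors we prove that no test in this model can avoid the triple logarithm.
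\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\xi_t$ be independent and identically distributed (i.i.d.) random vectors with mean zero and identity variance matrix. The Type~II fractional process with memory parameter $b$, its coefficients, and its normalized version are
\[
\Delta_+^{-b}\xi_t=\sum_{j=0}^{t-1}\pi_j(b)\xi_{t-j},\qquad
\pi_j(b)=\frac{\Gamma(j+b)}{\Gamma(b)\Gamma(j+1)},\qquad
Z_t(b)=T^{1/2-b}\Delta_+^{-b}\xi_t .
\]
Write $W(r;b)=\Gamma(b)^{-1}\int_0^r(r-s)^{b-1}\dd W(s)$, where $W$ is standard Brownian motion, and let $\D_b$ denote differentiation in $b$. Building on Marinucci and Robinson (2000) and Hualde (2012), Johansen and Nielsen (2022, Theorem~2) proved a result for linear processes which in the i.i.d.\ case reads as follows. If $b>1/2$ and $E\|\xi_t\|^q<\infty$ for some $q>\max\{2,2/(2b-1)\}$, then, in the Skorokhod space on $[0,1]$,
\begin{equation}
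\D_b^mZ_{\lfloor Tr\rfloor}(b)\Rightarrow\D_b^mW(r;b)\quad\text{jointly for }m=0,\dots,M.
\label{JN}
\end{equation}

They use (\ref{JN}) to find the limits of the scores in a cointegration model. To leading order, those scores are linear in the product moments of an innovation $\eta_t$ with $U_t(b)=(\Delta_+^{-b}-1)\xi_t$ and with $\D_bU_t(b)$. We study the self-normalized form of such product moments, with any fixed number $M\geq0$ of derivatives. Let $F_t(b)$ stack $U_t(b),\D_bU_t(b),\dots,\D_b^MU_t(b)$, and define
\begin{equation}
Q_T(b)=\tr\Big\{\sum_{t=1}^T\eta_tF_t(b)'\Big(\sum_{t=1}^TF_t(b)F_t(b)'\Big)^{-1}\sum_{t=1}^TF_t(b)\eta_t'\Big\},
\label{Q}
\end{equation}
with a generalized inverse if necessary. This is the explained sum of squares in the regression of $\eta_t$ on $F_t(b)$.

The restriction $b>1/2$ cannot be dropped from (\ref{JN}) itself, since weak convergence of the paths fails at $b=1/2$; see Duffy and Kasparis (2021). That does not settle the matter for the scores, which have limits on both sides of $1/2$. Johansen and Nielsen (2012) develop likelihood inference for true values $b<1/2$ and $b>1/2$. When there is no cointegration, however, $b$ is not identified, and the test statistic is a supremum over $b$. \L asak (2010) derives its limit when $b$ is bounded away from $1/2$ on the right. It is natural to ask whether such a margin is only a technical convenience.

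We show that it is not. Assume that $(\xi_t,\eta_t)$ is i.i.d.\ with $q>2$ moments. Then $Q_T(b_T)$ has a $\chi^2$ limit along every deterministic sequence $b_T\to1/2$. For intervals $\mathcal B_T$ in a compact subset of $(0,\infty)$, on the other hand, $\sup_{\mathcal B_T}Q_T$ is bounded in probability if and only if
\begin{equation}
A_T=\int_{\mathcal B_T}\frac{\dd b}{\max\{|b-1/2|,1/\log T\}}
\label{A}
\end{equation}
is bounded, and we find its limit distribution when $A_T\to\infty$. In the simplest case, with scalar innovations, $M=0$, and a fixed interval $\mathcal B$ having $1/2$ in its interior, the result is
\begin{equation}
P\Big(\sup_{b\in\mathcal B}Q_T(b)-2\log\log\log T+2\log\pi\leq y\Big)\to\exp(-e^{-y/2}).
\label{simple}
\end{equation}
Moreover, the maximizer converges to $1/2$, although the distribution of the data does not involve $b$. In the Gaussian cointegration model without lags we also prove a lower bound, valid for all tests, which shows that the triple logarithm is a necessary cost of not knowing $b$.

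Divergence caused by a parameter that is absent under the null hypothesis is familiar in other models, where the rate is a double logarithm. Examples are standardized partial sums (Darling and Erd\H os, 1956) and normal mixtures (Hartigan, 1985; Liu and Shao, 2004). The closest precedent is the test of white noise against an ARMA model with a common factor (Hannan, 1982; Veres, 1987). Like those authors, we reduce the problem to a stationary process on a long interval. For $M=0$ this process has correlation function $1/\cosh(u/2)$, which also appears for random Dirichlet series with independent coefficients (Buraczewski, Dong, Iksanov, and Marynych, 2023). Our scores resemble Dirichlet series, but their coefficients are sample cross-covariances at all lags up to $T$, and their normalization is random.

Section~\ref{sec:coef} orthogonalizes the derivatives near $b=1/2$, and Section~\ref{sec:moments} proves the positive results. Section~\ref{sec:max} treats the maximum of the stationary limit, and Section~\ref{sec:main} contains the main theorem. The likelihood ratio test and the lower bound are in Section~\ref{sec:app}, and Section~\ref{sec:conc} concludes.

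\section{The derivatives of the fractional coefficients near $b=1/2$}
\label{sec:coef}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_q$ is the $L^q$ norm, and $C$ is a generic constant that does not depend on $T$ or $b$. We put
\[
L=\log T,\qquad\delta=\delta(b)=|b-1/2|,\qquad h=h(b)=\max\{\delta,1/L\},\qquad\nu_T(I)=\int_I\frac{\dd b}{h(b)}.
\]
For $a,c\in\mathbb R^{T-1}$ and an integer $1\leq K\leq T$ we write
\[
\langle a,c\rangle=\sum_{j=1}^{T-1}a_jc_j,\qquad\tau_K(a)^2=\sum_{j=1}^{T-1}a_j^2\min\{1,jK/T\}.
\]
Thus $\tau_K(a)$ measures the weight on long lags. Let $\pi(b)=(\pi_j(b))_{1\leq j<T}$.

The case $M=0$ indicates what to expect. Up to a factor that does not depend on $j$, the coefficient $\pi_j(b)$ is close to $j^{-1/2}e^{-\delta v_j}$, where
\[
v_j=\log j\quad\text{if }b<1/2,\qquad v_j=\log(T/j)\quad\text{if }b\geq1/2.
\]
The score therefore behaves like a Laplace transform of white noise on $[0,L]$. After normalization it is approximately stationary in $\log\delta$ for $1/L\ll\delta\ll1$, a range of length $\log\log T$. Taking the maximum produces the third logarithm.

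Each derivative contributes a power of $v_j$, so we introduce the Laguerre polynomials $P_m$, defined by $\sum_mP_m(y)s^m=(1-s)^{-1}e^{-ys/(1-s)}$, and set
\[
\phi_m(v;u)=(2e^u)^{1/2}P_m(2e^uv)\exp(-e^uv),\qquad r_{mn}(u)=\int_0^\infty\phi_m(v;u)\phi_n(v;0)\dd v.
\]
For each $u$ the functions $\phi_m(\cdot;u)$ are orthonormal on $(0,\infty)$. Their $L^1$ and $L^\infty$ norms are proportional to $e^{-u/2}$ and $e^{u/2}$, respectively, so that
\begin{equation}
|r_{mn}(u)|\leq Ce^{-|u|/2}.
\label{decay}
\end{equation}

For complex $z$ with $|z|\leq1/4$, let $a(z)=\Gamma(1/2-z)\pi(1/2-z)$ if $b<1/2$, and let $a(z)=T^{-z}\Gamma(1/2+z)\pi(1/2+z)$ if $b\geq1/2$. When $h\leq1/8$, define $f_m(b)\in\mathbb R^{T-1}$ by
\begin{equation}
\sum_{m=0}^\infty f_m(b)s^m=\frac{\sqrt{2h}}{1-s}\,a\Big(\delta+\frac{2hs}{1-s}\Big),\qquad|s|\leq1/4.
\label{gen}
\end{equation}
Then $f_m(b)$ is a linear combination of $\D_b^i\pi(b)$, $i\leq m$, in which $\D_b^m\pi(b)$ has a non-zero coefficient. On each side of $1/2$ it is continuous and piecewise smooth in $b$, and we write $\dot f_m=h\D_bf_m$. Let $G(b)$ be the Gram matrix of $f_0(b),\dots,f_M(b)$.

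\begin{lemma}
\label{lem:coef}
Let $m,n\leq M$ and $h(b)\leq1/8$.
\begin{enumerate}
\item[(a)] If $f$ is $f_m(b)$ or $\dot f_m(b)$, then its $j$'th entry is at most $C(h/j)^{1/2}$ in absolute value, $\|f\|\leq C$, and $\tau_K(f)^2\leq Ch\log(eK)$.
\item[(b)] There are $c_0,\delta_0>0$ such that all eigenvalues of $G(b)$ exceed $c_0$ when $h(b)\leq\delta_0$.
\item[(c)] Let $R\geq8$ and $\delta(b),\delta(\tilde b)\in[R/L,1/R]$. If $b$ and $\tilde b$ are on the same side of $1/2$, then
\[
\langle f_m(b),f_n(\tilde b)\rangle=r_{mn}\big(\log\delta(b)-\log\delta(\tilde b)\big)+O(1/R).
\]
If they are on opposite sides, the inner product is $O(1/R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stirling's formula gives $a_j(z)=j^{-1/2}e^{-zv_j}(1+O(1/j))$ uniformly in $|z|\leq1/4$. For $|s|\leq1/4$, the point $z(s)=\delta+2hs/(1-s)$ is within $2h/3$ of $\delta$. Because $h-1/L\leq\delta\leq h$, every $z$ within $h/12$ of $z(s)$ satisfies $|z|\leq1/4$ and $\operatorname{Re}z\geq h/4-1/L$. Since $0\leq v_j\leq L$, Cauchy's estimate yields
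\[
|a_j(z(s))|+h|\D_za_j(z(s))|\leq Cj^{-1/2}e^{-hv_j/4}.
\]
We extract the coefficient of $s^m$ from (\ref{gen}), and from its derivative in $b$, by integrating over $|s|=1/4$. With $\ell_m(v;b)=\sqrt{2h}P_m(2hv)e^{-\delta v}$, this gives
\begin{equation}
|f_{m,j}|+|\dot f_{m,j}|\leq C(h/j)^{1/2}e^{-hv_j/4},\qquad
f_{m,j}=j^{-1/2}\ell_m(v_j;b)+O(h^{1/2}j^{-3/2}).
\label{pointwise}
\end{equation}
For a smooth function $g$ on $[0,L]$, comparison of sum and integral shows that
\begin{equation}
\sum_{j=1}^{T-1}j^{-1}g(\log j)=\int_0^Lg(v)\dd v+O(\sup|g|+\sup|\D_vg|).
\label{sumint}
\end{equation}
Part (a) follows from (\ref{pointwise}), (\ref{sumint}), and $\sum_{j<T}j^{-1}\min\{1,jK/T\}\leq C\log(eK)$.

The same two displays show that, for $b$ and $\tilde b$ on the same side,
\begin{equation}
\langle f_m(b),f_n(\tilde b)\rangle=\int_0^L\ell_m(v;b)\ell_n(v;\tilde b)\dd v+O\big((h(b)h(\tilde b))^{1/2}\big).
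\label{gram}
\end{equation}
On opposite sides, $v$ is replaced by $L-v$ in one factor. For a unit vector $(w_0,\dots,w_M)$, restricting the integral to $[0,1/h]$ gives
\[
\int_0^L\Big(\sum_mw_m\ell_m(v;b)\Big)^2\dd v\geq e^{-2}\int_0^2\Big(\sum_mw_mP_m(y)\Big)^2\dd y.
\]
The right-hand side is bounded away from zero, which proves (b). In (c) we have $h=\delta$, so that $\ell_m(v;b)=\phi_m(v;\log\delta)$ and $\int_{L/2}^\infty\ell_m(v;b)^2\dd v\leq Ce^{-R/2}$. Both claims now follow from (\ref{gram}) and the Cauchy--Schwarz inequality.
\end{proof}

\section{Approximation of the product moments}
\label{sec:moments}

\begin{assumption}
\label{assn}
The pairs $(\xi_t,\eta_t)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$ are i.i.d.\ with mean zero, $E\xi_t\xi_t'=I_{p_1}$, $E\eta_t\eta_t'=I_{p_2}$, and $E\|\xi_t\|^q+E\|\eta_t\|^q<\infty$ for some $q>2$.
\end{assumption}

The dependence between $\xi_t$ and $\eta_t$ is unrestricted, and they may be equal. In contrast with (\ref{JN}), the number of moments does not increase as $b$ approaches $1/2$. Without loss of generality we take $q\leq3$, and we put
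\[
\kappa=1-2/q\in(0,1/3],\qquad k=p_1p_2,\qquad N=k(M+1).
\]
We also fix numbers $0<\underline b<1/2<\bar b<\infty$. For $a,c\in\mathbb R^{T-1}$ define
\[
U_t[a]=\sum_{j=1}^{t-1}a_j\xi_{t-j},\qquad S[a]=T^{-1/2}\sum_{t=1}^TU_t[a]\eta_t',\qquad J[a,c]=T^{-1}\sum_{t=1}^TU_t[a]U_t[c]'.
\]
Part (c) of the next lemma uses the coupling argument of Yurinskii; see Pollard (2002, Chapter~10).

\begin{lemma}
\label{lem:block}
Let Assumption~\ref{assn} hold. In (b) and (c), suppose that each coefficient vector has norm at most $C_0$ and has $\tau_K\leq\tau$. The constants may depend on $C_0$.
\begin{enumerate}
\item[(a)] $\|S[a]\|_q\leq C\|a\|$ and $E\|J[a,c]\|\leq C\|a\|\|c\|$.
\item[(b)] $E\|J[a,c]-\langle a,c\rangle I_{p_1}\|\leq C(\tau+K^{-\kappa})$.
\item[(c)] Let $\zeta_1,\dots,\zeta_n$ be centered and jointly Gaussian with $E\zeta_i\zeta_l'=\sigma_{il}I_k$, and suppose that $|\sigma_{il}-\langle a^i,a^l\rangle|\leq\tau$ for all $i,l$. For $0<\epsilon\leq1$ there is a coupling such that
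\[
P\Big(\max_{i\leq n}\|\vecop S[a^i]-\zeta_i\|>\epsilon\Big)\leq Cn^3\epsilon^{-3}(\tau+K^{-\kappa}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For martingale differences $d_t$, the inequalities of Burkholder and Minkowski give $\|\sum d_t\|_q^2\leq C\sum\|d_t\|_q^2$. Hence $\|U_t[a]\|_q\leq C\|a\|$. As $\eta_t$ is independent of the past, a second application bounds $S[a]$, and (a) follows.

Divide $\{1,\dots,T\}$ into $K$ consecutive blocks of length at most $2T/K$. Let $\tilde U_t[a]$ keep those terms of $U_t[a]$ for which $t-j$ is in the same block as $t$, and define $\tilde S$ and $\tilde J$ from $\tilde U$. For given $j$, there are at most $\min\{T,jK\}$ values of $t$ for which $t-j$ is outside the block of $t$. Therefore
\begin{equation}
T^{-1}\sum_tE\|U_t[a]-\tilde U_t[a]\|^2+E\|S[a]-\tilde S[a]\|^2\leq C\tau_K(a)^2,
\label{cut}
\end{equation}
and so $E\|J[a,c]-\tilde J[a,c]\|\leq C\tau$. For the same reason, $E\tilde J[a,c]=\sigma I_{p_1}$ and $\operatorname{Cov}(\vecop\tilde S[a],\vecop\tilde S[c])=\sigma I_k$ for a number $\sigma$ with
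\begin{equation}
|\sigma-\langle a,c\rangle|\leq\tau_K(a)\tau_K(c)\leq C\tau.
\label{cov}
\end{equation}

The contributions of the $K$ blocks are independent. Each contribution to $\tilde J$ has $L^{q/2}$ norm at most $C/K$, and each contribution to $\tilde S$ has $L^q$ norm at most $CK^{-1/2}$. The inequality of von Bahr and Esseen (1965) states that $E|\sum d_i|^s\leq2\sum E|d_i|^s$ for independent centered $d_i$ and $1\leq s\leq2$. With $s=q/2$ it gives $E\|\tilde J-E\tilde J\|\leq CK^{-\kappa}$, which proves (b).

For (c), let $\mathcal E\subset\mathbb R^{nk}$ be a Borel set and $\mathcal E^\epsilon$ its closed $\epsilon$-neighborhood in the maximum norm. Convolve the indicator of $\mathcal E^{\epsilon/2}$ with a product of smooth densities, each scaled to $[-\epsilon/2,\epsilon/2]$. The result $\varphi$ lies between the indicators of $\mathcal E$ and $\mathcal E^\epsilon$. Its partial derivatives of orders one to three are bounded by $C\epsilon^{-3}$, with $C$ independent of $n$.

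We change the argument of $E\varphi$ in three steps. Replacing $(\vecop S[a^i])_i$ by $(\vecop\tilde S[a^i])_i$ costs at most $C\epsilon^{-3}n\tau$ by (\ref{cut}). Next we replace the block contributions, one at a time, by Gaussian vectors with the same variance matrices. The remainder after a second-order Taylor expansion with increment $w$ is at most $C\epsilon^{-3}(\sum_l|w_l|)^q$, so the total cost is at most $C\epsilon^{-3}n^3K^{1-q/2}\leq C\epsilon^{-3}n^3K^{-\kappa}$. Finally, interpolation between the two Gaussian variance matrices costs at most $C\epsilon^{-3}n^2\tau$ by (\ref{cov}). Thus
\[
P\big((\vecop S[a^i])_i\in\mathcal E\big)\leq P\big((\zeta_i)_i\in\mathcal E^\epsilon\big)+Cn^3\epsilon^{-3}(\tau+K^{-\kappa})
\]
for all $\mathcal E$. By the theorem of Strassen (1965), there is then a coupling under which the distance exceeds $\epsilon$ with probability at most the last term. Replacing $\epsilon$ by $\epsilon/\sqrt k$ gives (c).
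\end{proof}

The statistic (\ref{Q}) depends on the regressors only through their span. If $S(b)$ stacks the matrices $S[f_m(b)]$ and $J(b)$ has blocks $J[f_m(b),f_n(b)]$, $m,n\leq M$, we therefore have
\begin{equation}
Q_T(b)=\tr\{S(b)'J(b)^{-1}S(b)\}.
\label{QSJ}
\end{equation}
Lemma~\ref{lem:coef}(a) shows that, for $f=f_m(b)$ or $f=\dot f_m(b)$,
\begin{equation}
\tau_K(f)+K^{-\kappa}\leq C\bar h^\kappa\quad\text{if }h(b)\leq\bar h\leq1/8\text{ and }K=\lceil1/\bar h\rceil.
\label{choice}
\end{equation}

\begin{theorem}
\label{thm:pos}
Let Assumption~\ref{assn} hold.
\begin{enumerate}
\item[(a)] If $b_T\to1/2$ is deterministic, then $Q_T(b_T)\Rightarrow\chi_N^2$.
\item[(b)] With probability tending to one, $\sum_tF_t(b)F_t(b)'$ is non-singular for all $b\in[\underline b,\bar b]$. For any deterministic intervals $I_T\subset[\underline b,\bar b]$,
\begin{equation}
\sup_{b\in I_T}Q_T(b)=O_P\big((1+\nu_T(I_T))^{2/q}\big).
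\label{crude}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we have $h(b_T)\to0$. By Lemma~\ref{lem:block} and (\ref{choice}), $J(b_T)=G(b_T)\otimes I_{p_1}+o_P(1)$, and $(\vecop S[f_m(b_T)])_m$ can be coupled to within $o_P(1)$ of a Gaussian vector with variance $G(b_T)\otimes I_k$. The result follows from Lemma~\ref{lem:coef}(a),(b) and (\ref{QSJ}).

For (b), fix a small $\delta_*>0$ and consider three ranges of $b$.

\emph{The case $|b-1/2|\leq\delta_*$}: Call an interval a cell if it lies on one side of $1/2$ and has $\nu_T$-measure at most one. On a cell $I$, the function $h$ varies by a factor of at most $e$. For any $b_1\in I$ and any absolutely continuous $g$,
\begin{equation}
\sup_I\|g\|\leq\|g(b_1)\|+\int_I\|h\D_bg\|\dd\nu_T.
\label{sob}
\end{equation}
Taking $g=S$ and using Lemmas~\ref{lem:coef}(a) and~\ref{lem:block}(a), we get $E\sup_I\|S\|^q\leq C$. Summation over cells shows that the supremum of $\|S\|^2$ over this part of $I_T$ has the order stated in (\ref{crude}).

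Next take $g=J-G\otimes I_{p_1}$. By bilinearity, Lemma~\ref{lem:block}(b), and (\ref{choice}), its expected supremum over a cell is at most $C\sup_Ih^\kappa$. Summing a geometric series gives
\begin{equation}
E\sup_{\delta(b)\leq\bar h}\|J(b)-G(b)\otimes I_{p_1}\|\leq C\bar h^\kappa,\qquad1/L\leq\bar h\leq1/8.
\label{info}
\end{equation}
By Lemma~\ref{lem:coef}(b), all eigenvalues of $J(b)$ therefore exceed $c_0/2$ throughout the range, except on an event of probability at most $C\delta_*^\kappa$.

\emph{The case $\underline b\leq b\leq1/2-\delta_*$}: Here we use (\ref{QSJ}) with $f_m(b)=\D_b^m\pi(b)$, and constants may depend on $\delta_*$. Stirling's formula and Cauchy's estimate give $|f_{m,j}|\leq Cj^{-(1+\delta_*)/2}$ for $m\leq M+1$. Hence $\sup\|S\|=O_P(1)$ by (\ref{sob}). With $K=\lfloor T^{1/2}\rfloor$ we have $\tau_K(f_m)\to0$ uniformly, so that $\sup\|J-G\otimes I_{p_1}\|=o_P(1)$.

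The Gram matrix $G(b)$ converges uniformly to a continuous limit. The limit is non-singular because the generating functions $(1-s)^{-b}-1$ and $(1-s)^{-b}(-\log(1-s))^m$, $1\leq m\leq M$, grow at different rates as $s\uparrow1$. Thus $\sup\|J^{-1}\|=O_P(1)$.

\emph{The case $1/2+\delta_*\leq b\leq\bar b$}: Now use $f_m(b)=\D_b^m(T^{1/2-b}\pi(b))$, for which $|f_{m,j}|\leq Cj^{-1/2}(j/T)^{\delta_*/2}$. As before, $\sup\|S\|$ and $\sup\|J\|$ are $O_P(1)$. Let $J^Z(b)$ be the sample second moment matrix of the stacked vector $(\D_b^mZ_t(b))_{m\leq M}$. Since $U_t[f_m]=\D_b^mZ_t(b)-(-L)^mT^{1/2-b}\xi_t$, we have $\sup\|J-J^Z\|=o_P(1)$.

Put $b^*=\bar b+1$. Differentiating the identity $Z_t(b+c)=T^{-c}\Delta_+^{-c}Z_t(b)$ in $b$, and then setting $c=b^*-b$, gives
\[
\D_b^mZ_t(b^*)=T^{-c}\Delta_+^{-c}\D_b^mZ_t(b).
\]
The operator $T^{-c}\Delta_+^{-c}$ on $\mathbb R^T$ has spectral norm at most $T^{-c}\sum_{j<T}\pi_j(c)\leq C$. It follows that $J^Z(b^*)\leq CJ^Z(b)$ in the positive semidefinite order, for all $b$ in the range. Since $b^*>1$, (\ref{JN}) applies at $b^*$ with any $q>2$. It shows that $J^Z(b^*)$ converges weakly to the Gram matrix in $L^2[0,1]$ of the components of $\D_b^mW(\cdot;b^*)$, $m\leq M$.

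To see that this matrix is almost surely non-singular, replace $W$ by the path $w(r)=(r,r^2,\dots,r^{p_1})'$. The components become $\D_b^m\{i!\,r^{b+i-1}/\Gamma(b+i)\}$ at $b=b^*$, which are linearly independent. We can write $W=\zeta w+W^\perp$, with $\zeta$ a non-degenerate normal variable independent of $W^\perp$. Given $W^\perp$, the Gram determinant is a polynomial in $\zeta$ with non-zero leading coefficient, so it vanishes with probability zero. Hence $\sup\|J^{-1}\|=O_P(1)$ in this range too.

Since the exceptional probability in the first case can be made arbitrarily small through the choice of $\delta_*$, part (b) follows.
\end{proof}

\section{The maximum of the stationary limit}
\label{sec:max}

Let $B$ be a standard Brownian motion in $\mathbb R^k$, and define
\[
Y_m(u)=\int_0^\infty\phi_m(v;u)\dd B(v),\qquad Y=(Y_0',\dots,Y_M')',\qquad V(u)=\|Y(u)\|^2.
\]
The $Y_m$ are jointly stationary with $EY_m(u)Y_n(0)'=r_{mn}(u)I_k$. For fixed $u$ they are independent standard normal vectors, so $V(u)$ is $\chi_N^2$. The Laguerre identities $y\D_yP_m=m(P_m-P_{m-1})$ and $yP_m=(2m+1)P_m-(m+1)P_{m+1}-mP_{m-1}$ imply $2\D_u\phi_m=(m+1)\phi_{m+1}-m\phi_{m-1}$. The processes therefore have smooth versions, and
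\begin{equation}
\D_uY_m=\frac{m+1}2Y_{m+1}-\frac m2Y_{m-1},\qquad\D_uV=(M+1)Y_M'Y_{M+1},
\label{rec}
\end{equation}
where the second equation is a telescoping sum.

Let $\omega=(\omega_0',\dots,\omega_M')'$ be uniform on the unit sphere of $\mathbb R^N$, put $\theta=(M+1)\|\omega_M\|$, and let $g_N$ be the $\chi_N^2$ density. By (\ref{rec}) and $E\|\omega_M\|=E\chi_k/E\chi_N$,
\begin{equation}
\mu(x):=g_N(x)E\big((\D_uV)^+\mid V=x\big)=g_N(x)\sqrt{\frac x{2\pi}}\,E\theta=c_{k,M}(x/2)^{(N-1)/2}e^{-x/2},
\label{mu}
\end{equation}
where
\[
c_{k,M}=\frac{(M+1)\Gamma((k+1)/2)}{2\sqrt\pi\,\Gamma(k/2)\Gamma((N+1)/2)}.
\]

For $M=0$, the process $V$ is a $\chi^2$ process with independent components, whose extremes are classical; see Lindgren (1980). For $M\geq1$ the components are dependent across time, so we give a direct proof. The upper bound is the upcrossing argument of Davies (1987), and the lower bound uses sojourn times as in Aldous (1989) and Berman (1992).

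\begin{lemma}
\label{lem:tail}
For all $x,H>0$,
\begin{equation}
P\Big(\max_{[0,H]}V>x\Big)\leq P(\chi_N^2>x)+H\mu(x).
\label{rice}
\end{equation}
If $x,H\to\infty$ with $H\leq e^{x/3}$, then the left-hand side equals $(1+o(1))H\mu(x)$.
\end{lemma}

\begin{proof}
Let $\psi(y)=\min\{1,(y-x)^+/\epsilon\}$. Then
\[
\psi\Big(\max_{[0,H]}V\Big)\leq\psi(V(0))+\epsilon^{-1}\int_0^H\mathbb I(x<V<x+\epsilon)(\D_uV)^+\dd u.
\]
Taking expectations and letting $\epsilon\to0$ gives (\ref{rice}). Since $P(\chi_N^2>x)\sim2g_N(x)=o(\mu(x))$, only the asymptotic lower bound remains.

The maximum exceeds $x$ exactly when the set $\{u\in[0,H]:V(u)>x\}$ has positive measure, and in that case the reciprocal of its measure integrates to one over the set. Let $\Lambda$ be the measure of $\{|u|\leq H:V(u)>x\}$. Stationarity then gives
\begin{equation}
P\Big(\max_{[0,H]}V>x\Big)\geq HP(\chi_N^2>x)E(\Lambda^{-1}\mid V(0)>x).
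\label{sojourn}
\end{equation}
The conditional law given $V(0)>x$ is that of
\[
Y_m^*(u)=Y_m(u)+\sum_{n=0}^Mr_{mn}(u)(\rho\omega_n-Y_n(0)),\qquad m\geq0.
\]
Here $B$, $\omega$, and $\rho>0$ are independent, and $\rho^2$ is $\chi_N^2$ conditioned to exceed $x$, so that $\rho^2-x\Rightarrow\chi_2^2$. Define $Y^*$, $V^*$, and $\Lambda^*$ accordingly.

We first show that, for fixed $\epsilon>0$, there is no exceedance in $\epsilon\leq|u|\leq H$, with probability tending to one. For $u\neq0$, the spans of $(\phi_m(\cdot;u))_{m\leq M}$ and $(\phi_m(\cdot;0))_{m\leq M}$ intersect trivially, so the matrix $(r_{mn}(u))_{m,n\leq M}$ has spectral norm less than one. By continuity and (\ref{decay}), this norm is at most some $r_\epsilon<1$ on $|u|\geq\epsilon$. Using (\ref{rice}) for the unconditioned process, we obtain
\[
\max_{\epsilon\leq|u|\leq x}\|Y^*(u)\|\leq r_\epsilon\rho+O_P(\sqrt{\log x}),
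\]
which is less than $\sqrt x$ with probability tending to one. On $x\leq|u|\leq H$ we have $Y^*-Y=o_P(1)$ uniformly by (\ref{decay}), while (\ref{rice}) and $H\leq e^{x/3}$ give $P(\max_{|u|\leq H}V>3x/4)\to0$. This proves the claim.

Near the origin, $Y_m^*(u)=\rho\{\omega_m\mathbb I(m\leq M)+O(|u|)\}+O_P(1)$ uniformly in $|u|\leq1$ and $m\leq M+2$. Differentiating the second equation in (\ref{rec}), we find, uniformly in $|u|\leq1$,
\begin{equation}
x^{-1}\D_u^2V^*(u)=-\theta^2/2+O(|u|)+o_P(1).
\label{concave}
\end{equation}
Also $\D_uV^*(0)=\rho\theta\zeta$, where $\zeta=\omega_M'Y_{M+1}(0)/\|\omega_M\|$ is standard normal and independent of $(\rho,\omega)$. Hence, locally uniformly in $w$,
\[
V^*(w/\sqrt x)-x=(\rho^2-x)+\theta\zeta w-\theta^2w^2/4+o_P(1).
\]
The parabola is positive on an interval of length $4(\zeta^2+\rho^2-x)^{1/2}/\theta$.

Because $\theta>0$ almost surely, (\ref{concave}) shows that $V^*$ is concave on $[-\epsilon,\epsilon]$ with a probability that tends to one as $x\to\infty$ and then $\epsilon\to0$. On that event its exceedance set in $[-\epsilon,\epsilon]$ is a single interval. We conclude that $\sqrt x\Lambda^*\Rightarrow4\chi_3/\theta$, with $\chi_3$ independent of $\theta$. As $E\chi_3^{-1}=\sqrt{2/\pi}$, Fatou's lemma bounds the right-hand side of (\ref{sojourn}) from below by
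\[
(1-o(1))H\cdot2g_N(x)\cdot\tfrac14\sqrt{2x/\pi}\,E\theta=(1-o(1))H\mu(x),
\]
as required.
\end{proof}

Define the centering
\begin{equation}
x(A)=2\log A+(N-1)\log\log A+2\log c_{k,M}.
\label{center}
\end{equation}
By (\ref{mu}), $A\mu(x(A)+y+o(1))\to e^{-y/2}$ as $A\to\infty$.

\begin{lemma}
\label{lem:gumbel}
Let $A\to\infty$, and let $I_1,I_2$ be disjoint intervals of lengths $(s_i+o(1))A$, where $s_1,s_2\geq0$. Then, for all real $y_1,y_2$,
\[
P\Big(\sup_{I_i}V\leq x(A)+y_i,\ i=1,2\Big)\to\exp(-s_1e^{-y_1/2}-s_2e^{-y_2/2}).
\]
\end{lemma}

\begin{proof}
Put $H=\sqrt A$ and $g=3\log A$. Fill $I_1$ and $I_2$ with blocks of length $H$, leaving gaps of length $2g$, so that any two blocks are at least $2g$ apart. What is left consists of $O(\sqrt A)$ intervals of total length $O(\sqrt A\log A)$. By (\ref{rice}), the probability of an exceedance there tends to zero.

To a block $I=[u_1,u_2]$ assign the window $(e^{-u_2-g},e^{-u_1+g})$. These windows are disjoint. Define $Y^I$ like $Y$, but replace the increments of $B$ outside the window of $I$ by those of a new independent Brownian motion. The $Y^I$ are then independent copies of $Y$.

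For $u\in I$ and $m\leq M+1$, the integral of $\phi_m(\cdot;u)^2$ outside the window is at most $Ce^{-g}$. By (\ref{rec}), both $Y-Y^I$ and its derivative have second moment at most $Ce^{-g}$ on $I$, and so
\[
E\sum_I\sup_I\|Y-Y^I\|^2\leq CAe^{-g}=CA^{-2}.
\]
With probability tending to one, replacing $Y$ by $Y^I$ on each block changes $\sqrt V$ by at most $A^{-1/2}$, which corresponds to a change of $o(1)$ in the levels. There are $(s_i+o(1))\sqrt A$ blocks in $I_i$. By Lemma~\ref{lem:tail}, each has exceedance probability $(1+o(1))A^{-1/2}e^{-y_i/2}$, and the result follows by independence.
\end{proof}

\section{Weak convergence of $\sup_bQ_T(b)$}
\label{sec:main}

Let $\mathcal B_T\subset[\underline b,\bar b]$ be deterministic compact intervals, and let $A_T=\nu_T(\mathcal B_T)$ as in (\ref{A}). By Theorem~\ref{thm:pos}(b), $Q_T$ is continuous with probability tending to one. We let $\hat b_T$ be any measurable maximizer over $\mathcal B_T$ on that event.

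\begin{theorem}
\label{thm:main}
Under Assumption~\ref{assn}, $\sup_{\mathcal B_T}Q_T=O_P(1)$ if and only if $A_T$ is bounded. If $A_T\to\infty$, then, for $y\in\mathbb R$ and $0<s\leq1$,
\begin{equation}
P\Big(\sup_{b\in\mathcal B_T}Q_T(b)-x(A_T)\leq y,\ \ \nu_T\{b\in\mathcal B_T:b\leq\hat b_T\}\leq sA_T\Big)\to s\exp(-e^{-y/2}),
\label{main}
\end{equation}
where $x(\cdot)$ is given in (\ref{center}).
\end{theorem}

\begin{proof}
If $A_T$ is bounded, we use (\ref{crude}). If it is not, we apply (\ref{main}) along a subsequence. It is therefore enough to prove (\ref{main}). Write $A=A_T$ and $R=A^{16/\kappa}$. Since $A\leq2\log L+C$, we have $R^2\leq L$ for large $T$. Let
\begin{equation}
\mathcal G_T=\{b\in\mathcal B_T:R/L\leq\delta(b)\leq1/R\}.
\label{good}
\end{equation}
The rest of $\mathcal B_T$ consists of at most three intervals, of total $\nu_T$-measure $O(\log A)$. By (\ref{crude}) and $q>2$,
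\begin{equation}
\sup_{\mathcal B_T\setminus\mathcal G_T}Q_T=O_P((\log A)^{2/q})=o_P(\log A).
\label{bad}
\end{equation}

On each side of $1/2$, the map $u=\log\delta(b)$ takes $\mathcal G_T$ to an interval and takes $\nu_T$ to Lebesgue measure. Let $Y^-$ and $Y^+$ be independent copies of $Y$, one for each side. Choose a grid in $u$ with mesh at most $A^{-3}$ and $O(A^4)$ points. We apply Lemma~\ref{lem:block}(c) to the vectors $f_m(b)$ and the Gaussian variables $Y_m^\pm(u)$ at the grid points, with $K=\lceil R\rceil$ and $\epsilon=1/A$. Lemma~\ref{lem:coef}(c) and (\ref{choice}) allow $\tau=CR^{-\kappa}$. The coupling error thus exceeds $1/A$ with probability at most $CA^{12}A^3A^{-16}\to0$. By means of conditional distributions, the coupling extends to the whole sample and the whole paths of $Y^\pm$.

The derivatives in $u$ of $S[f_m(b)]$ and $Y_m^\pm$ have bounded second moments, by Lemmas~\ref{lem:coef}(a) and~\ref{lem:block}(a) and by (\ref{rec}). The squared oscillation between neighboring grid points therefore has expectation $O(A^{-6})$, and the largest oscillation is $O_P(1/A)$. Using also (\ref{info}) and Lemma~\ref{lem:coef}(c), we obtain
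\begin{equation}
\max_{m\leq M}\sup_{\mathcal G_T}\|\vecop S[f_m(b)]-Y_m^\pm(\log\delta(b))\|+\sup_{\mathcal G_T}\|J(b)-I\|=O_P(1/A).
\label{couple}
\end{equation}
By (\ref{rice}), the supremum of $V^\pm=\|Y^\pm\|^2$ over this range is $O_P(\log A)$. Hence (\ref{QSJ}) gives
\begin{equation}
\sup_{b\in\mathcal G_T}|Q_T(b)-V^\pm(\log\delta(b))|=o_P(1).
\label{approx}
\end{equation}

For $0<s<1$, split $\mathcal B_T$ into a left part of measure $sA$ and a right part of measure $(1-s)A$. Let $M_1$ and $M_2$ be the suprema of $Q_T-x(A)$ over the two parts. Passing to subsequences, we may assume that the proportions of each part on the two sides of $1/2$ converge. We apply Lemma~\ref{lem:gumbel} to $V^-$ and to $V^+$, and use (\ref{bad}) and (\ref{approx}), to get
\[
P(M_1\leq y_1,M_2\leq y_2)\to\exp(-se^{-y_1/2}-(1-s)e^{-y_2/2}).
\]
The limit law has a density. It gives probability $\exp(-e^{-y/2})$ to $\{\max(M_1,M_2)\leq y\}$ and probability $s\exp(-e^{-y/2})$ to $\{M_2<M_1\leq y\}$. This proves (\ref{main}).
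\end{proof}

\begin{corollary}
\label{cor:main}
Let Assumption~\ref{assn} hold.
\begin{enumerate}
\item[(a)] If $0<\delta_T\to0$, then
\[
\frac{\sup_{1/2+\delta_T\leq b\leq\bar b}Q_T(b)}{2\log\log\min\{1/\delta_T,\log T\}}\overset{P}{\to}1.
\]
\item[(b)] Let $\mathcal B\subset(0,\infty)$ be a fixed compact interval of positive length that contains $1/2$. Put $\iota=2$ if $1/2$ is an interior point and $\iota=1$ if it is an endpoint. Then
\[
\sup_{b\in\mathcal B}Q_T(b)-2\log\log\log T-(N-1)\log\log\log\log T-2\log(\iota c_{k,M})
\]
has limiting distribution function $\exp(-e^{-y/2})$. Furthermore, $-\log|\hat b_T-1/2|/\log\log T$ is asymptotically uniform on $[0,1]$, so that $\hat b_T\overset{P}{\to}1/2$. If $\iota=2$, then $P(\hat b_T>1/2)\to1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $A_T=\log\min\{1/\delta_T,L\}+O(1)$, and in (b), $A_T=\iota\log L+O(1)$. The statements about $\hat b_T$ follow because the interval between $1/2$ and $b$ has $\nu_T$-measure $1+\log(L\delta(b))$ when $\delta(b)\geq1/L$.
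\end{proof}

Since $c_{1,0}=1/(2\pi)$, part (b) contains (\ref{simple}).

\section{Application to testing for multifractional cointegration}
\label{sec:app}

The multifractional model considered by Johansen and Nielsen (2022, Section~5) can be written, for a $p$-dimensional series $X_t$, as
\begin{equation}
y_t=\Pi(\Delta_+^{-b}-1)y_t+\varepsilon_t,\qquad y_t=\Lambda_+(d)X_t,\qquad t=1,\dots,T,
\label{model}
\end{equation}
where $\Lambda_+(d)=\operatorname{diag}(\Delta_+^{d_1},\dots,\Delta_+^{d_p})$ and the errors have variance $\Omega$. The rank of $\Pi$ is the cointegrating rank. Under the hypothesis $\Pi=0$ of no cointegration, $b$ drops out of the model.

Given an estimator $\hat d$, put $\hat y_t=\Lambda_+(\hat d)X_t$ and $\hat\Omega_0=T^{-1}\sum_t\hat y_t\hat y_t'$. Let $\hat\Omega(b)$ be the residual second moment matrix in the regression of $\hat y_t$ on $(\Delta_+^{-b}-1)\hat y_t$. With $d$ held at $\hat d$, the Gaussian likelihood ratio statistic for $\Pi=0$ against unrestricted $\Pi$ is the supremum over $b$ of
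\[
LR_T(b)=T\log\det\hat\Omega_0-T\log\det\hat\Omega(b).
\]
The maximizer of $LR_T$ is the corresponding likelihood estimator of $b$.

\begin{theorem}
\label{thm:LR}
Suppose that (\ref{model}) holds with $\Pi=0$, and that the $\varepsilon_t$ are i.i.d.\ with mean zero, positive definite variance, and $q>2$ finite moments. If $\hat d-d=O_P(T^{-1/2})$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for $LR_T$ in place of $Q_T$, with $M=0$, $N=k=p^2$, and $c_{k,0}=1/(2\sqrt\pi\,\Gamma(p^2/2))$.
\end{theorem}

\begin{proof}
Put $\xi_t=\eta_t=\Omega^{-1/2}\varepsilon_t$. By invariance, we may compute $LR_T$ from $\hat\xi_t=\Omega^{-1/2}\hat y_t$. Let $c_j=-1/j$, and let $\mathcal L=\log\Delta_+$ be the truncated filter with these coefficients, whose spectral norm is at most $1+L$. Then
\[
\hat\xi=\exp(\Xi\mathcal L)\xi,\qquad\Xi=\Omega^{-1/2}\operatorname{diag}(\hat d-d)\Omega^{1/2}=O_P(T^{-1/2}).
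\]
Take $f=f_0(b)$ as in the three cases of the proof of Theorem~\ref{thm:pos}, where we saw that $\sup\|J\|=O_P(1)$. Use hats for quantities computed from $\hat\xi$. Since the filters commute, $\hat U[f]=\exp(\Xi\mathcal L)U[f]$. Expanding the exponential to first order gives, uniformly in $b$,
\begin{align*}
\hat J(b)&=J(b)+O_P(LT^{-1/2}),\\
\hat S(b)&=S(b)+\Xi S[\mathcal Lf]+T^{1/2}J[f,c]\Xi'+O_P(L^2T^{-1/2}).
\end{align*}
Applying (\ref{sob}) and Lemma~\ref{lem:block}(a) on $O(\log L)$ cells shows that $\sup\|S[\mathcal Lf]\|=O_P(L^2)$. The second term of $\hat S$ can thus be included in the remainder.

The third term is uniformly $O_P(1)$ by the Cauchy--Schwarz inequality. Near $1/2$, Lemma~\ref{lem:coef}(a) gives $|\langle f,c\rangle|\leq C\sqrt h$, and $\tau_K(c)^2\leq K(1+L)/T\leq Ch$ for $K=\lceil1/h\rceil$. The argument for (\ref{info}) then shows that the third term is $O_P(R^{-\kappa})$ uniformly on $\mathcal G_T$.

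Consequently, (\ref{crude}) and (\ref{approx}) hold for $\hat Q_T=\tr\{\hat S'\hat J^{-1}\hat S\}$. Finally, the matrix $\hat\Sigma=T^{-1}\sum_t\hat\xi_t\hat\xi_t'$ equals $I_p+O_P(T^{-\kappa})$, so that, uniformly in $b$,
\[
LR_T=-T\log\det(I_p-T^{-1}\hat\Sigma^{-1}\hat S'\hat J^{-1}\hat S)=\hat Q_T+o_P(1).
\]
The proof of Theorem~\ref{thm:main} now applies without change.
\end{proof}

One might hope to avoid the growing critical values by using a different test. We show that this is impossible, even when $d$ is known and the errors are i.i.d.\ $N(0,I_p)$. The strength of an alternative is measured by
\[
\lambda_T(\Pi,b)=T^{1/2}\|\pi(b)\|\,\|\Pi\|.
\]
For $z\in\mathbb R$ consider the alternatives
\[
\mathcal H_T(z)=\big\{(\Pi,b):b\in\mathcal B_T,\ \lambda_T(\Pi,b)=\sqrt{2\log A_T}+z\big\}.
\]
Let $\Phi$ be the standard normal distribution function. The proof below reduces the problem to that of detecting one non-zero mean among many Gaussian variables, for which the truncation argument is standard; see Ingster and Suslina (2003).

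\begin{theorem}
\label{thm:power}
Consider (\ref{model}) with known $d$ and i.i.d.\ $N(0,I_p)$ errors. Let $A_T\to\infty$, $z\in\mathbb R$, and $0<\alpha<1$.
\begin{enumerate}
\item[(a)] Every sequence of possibly randomized tests $\varphi_T$ with $\limsup E_0\varphi_T\leq\alpha$ satisfies
\begin{equation}
\limsup_{T\to\infty}\inf_{(\Pi,b)\in\mathcal H_T(z)}E_{\Pi,b}\varphi_T\leq\alpha+(1-\alpha)\Phi(z).
\label{envelope}
\end{equation}
This remains true if the direction $\Pi/\|\Pi\|$ is fixed and known.
\item[(b)] Suppose in addition that $A_T^n\sup_{\mathcal B_T}|b-1/2|\to0$ for every $n$. Then there are randomized tests with $E_0\varphi_T\to\alpha$ whose minimum power over $\mathcal H_T(z)$ converges to the right-hand side of (\ref{envelope}).
\end{enumerate}
\end{theorem}

\begin{proof}
Define $S$, $J$, and $Q_T$ with $\xi_t=\eta_t=y_t$ and $M=0$. Put $A=A_T$, $\lambda=\sqrt{2\log A}+z$, $\Theta=\Pi/\|\Pi\|$, and $e(b)=\pi(b)/\|\pi(b)\|$. The likelihood ratio of $(\Pi,b)\in\mathcal H_T(z)$ with respect to the null is
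\begin{equation}
\exp(\lambda\mathcal S_b-\lambda^2\mathcal J_b/2),\qquad\mathcal S_b=\tr\{\Theta S[e(b)]\},\quad\mathcal J_b=\tr\{\Theta J[e(b),e(b)]\Theta'\}.
\label{lik}
\end{equation}
Near $1/2$ we have $e(b)=f_0(b)/\|f_0(b)\|$, and the denominator is bounded away from zero by Lemma~\ref{lem:coef}(b).

For (a), fix $\Theta$. On one side of $1/2$, the set (\ref{good}) has $\nu_T$-measure at least $A/3$. Choose there $n=\lfloor A/(3\log^2A)\rfloor$ points $b_i$ whose values of $\log\delta$ are $\log^2A$ apart. By Lemma~\ref{lem:coef}(c) and (\ref{decay}), $\langle e(b_i),e(b_l)\rangle=\mathbb I(i=l)+O(1/R)$. Under the null, Lemma~\ref{lem:block}(c) and (\ref{info}) therefore provide independent standard normal variables $\zeta_i$ such that
\[
\max_i(|\mathcal S_{b_i}-\zeta_i|+|\mathcal J_{b_i}-1|)=O_P(1/A).
\]
The average $\bar{\mathcal R}$ of the $n$ likelihood ratios thus equals $(1+o_P(1))n^{-1}\sum_ie^{\lambda\zeta_i-\lambda^2/2}$.

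Put $t_n=\sqrt{2\log n}$, so that $\lambda-t_n\to z$, and keep only the terms with $\zeta_i\leq t_n$. The truncated average has mean $\Phi(t_n-\lambda)\to\Phi(-z)$. Its variance is at most
\[
n^{-1}e^{\lambda^2}\Phi(t_n-2\lambda)\leq\frac{e^{-(\lambda-t_n)^2}}{2\lambda-t_n}\to0.
\]
Hence $\bar{\mathcal R}\geq\Phi(-z)-o_P(1)$. The average probability of acceptance under the $n$ alternatives is then $E_0\{(1-\varphi_T)\bar{\mathcal R}\}\geq(1-\alpha)\Phi(-z)-o(1)$, which gives (\ref{envelope}).

For (b), consider the event that $\sup_{\mathcal B_T}Q_T>2\log A+(\log A)^{1/4}$. Its null probability tends to zero by Theorem~\ref{thm:main}. Let $\bar h=\sup_{\mathcal B_T}h$. The additional hypothesis and the bound $A\leq2\log L+C$ imply that $\bar h$ tends to zero faster than any power of $1/A$.

Take any $(\Pi,b)\in\mathcal H_T(z)$; the following estimates are uniform in this choice. Under the null, Lemma~\ref{lem:block} and (\ref{choice}) provide a standard normal $\zeta$ such that $|\mathcal S_b-\zeta|+|\mathcal J_b-1|\leq2/A$ outside an event of probability at most $CA^3\bar h^\kappa=o(A^{-2})$. Fix a small $\epsilon>0$. Off the exceptional event, and when $\epsilon-z\leq\zeta-\lambda\leq1/\epsilon$, the Cauchy--Schwarz inequality gives
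\[
Q_T(b)^{1/2}\geq\mathcal S_b/\mathcal J_b^{1/2}\geq\sqrt{2\log A}+\epsilon-o(1),
\]
so the threshold is exceeded for large $T$. On the same event, (\ref{lik}) equals $(1+o(1))e^{\lambda\zeta-\lambda^2/2}$. Moreover, $e^{\lambda\zeta-\lambda^2/2}\leq A^2$ for all $\zeta$ in the stated range, so the exceptional event contributes $o(1)$ to its expectation.

By a change of measure, the probability of exceeding the threshold under $(\Pi,b)$ is therefore at least $\Phi(1/\epsilon)-\Phi(\epsilon-z)-o(1)$. Letting $\epsilon\to0$ gives the lower bound $\Phi(z)$. The test that rejects when the threshold is exceeded, and otherwise rejects with probability $\alpha$, attains (\ref{envelope}).
\end{proof}

For a fixed interval containing $1/2$ we have $\sqrt{2\log A_T}=\sqrt{2\log\log\log T}+o(1)$. The same is true for the shrinking interval $|b-1/2|\leq\exp(-\sqrt{\log\log T})$, which satisfies the condition in (b). On that interval the bound is therefore exact, including the constant $2$ and the limiting power function.

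\section{Concluding remarks}
\label{sec:conc}

For the self-normalized scores with i.i.d.\ innovations, the restriction $b>1/2$ in Johansen and Nielsen (2022) can be removed one value of $b$ at a time. Any fixed number of derivatives may be included, and $q>2$ moments suffice at the boundary. The restriction cannot be removed uniformly. A range of the form $[1/2+\delta_T,\bar b]$ gives a tight supremum only if $\delta_T$ stays away from zero.

The divergence is very slow, and we do not suggest the Gumbel law as a source of critical values in finite samples. Its main implications are qualitative. A fixed critical value leads to a null rejection probability tending to one when the range of $b$ is a fixed interval containing $1/2$. Also, an estimate of $b$ close to $1/2$ is the limiting behavior in the absence of cointegration.

We have not treated serially correlated innovations, lagged terms in (\ref{model}), or joint maximization of the likelihood over $d$ and $b$. The bound in Theorem~\ref{thm:power} is shown to be attained only on shrinking neighborhoods of $1/2$.

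\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}
\setlength{\parskip}{0pt}

\item Aldous, D. (1989). \emph{Probability Approximations via the Poisson Clumping Heuristic}, New York: Springer.

\item Berman, S.M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}, Pacific Grove: Wadsworth and Brooks/Cole.

\item Buraczewski, D., Dong, C., Iksanov, A., and Marynych, A. (2023). Limit theorems for random Dirichlet series. \emph{Stochastic Processes and their Applications} 165, 246--274.

\item Darling, D.A., and Erd\H os, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal} 23, 143--155.

\item Davies, R.B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 74, 33--43.

\item Duffy, J.A., and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. \emph{Annals of Statistics} 49, 1195--1217.

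\item Hannan, E.J. (1982). Testing for autocorrelation and Akaike's criterion. \emph{Journal of Applied Probability} 19A, 403--412.

\item Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 807--810.

\item Hualde, J. (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.

\item Ingster, Yu.I., and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, New York: Springer.

\item Johansen, S., and Nielsen, M.\O. (2012). Likelihood inference for a fractionally cointegrated vector autoregressive model. \emph{Econometrica} 80, 2667--2732.

\item Johansen, S., and Nielsen, M.\O. (2022). Weak convergence to derivatives of fractional Brownian motion. arXiv preprint, August 2022.

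\item \L asak, K. (2010). Likelihood based testing for no fractional cointegration. \emph{Journal of Econometrics} 158, 67--77.

\item Lindgren, G. (1980). Extreme values and crossings for the $\chi^2$-process and other functions of multidimensional Gaussian processes, with reliability applications. \emph{Advances in Applied Probability} 12, 746--774.

\item Liu, X., and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. \emph{Journal of Statistical Planning and Inference} 123, 61--81.

\item Marinucci, D., and Robinson, P.M. (2000). Weak convergence of multivariate fractional processes. \emph{Stochastic Processes and their Applications} 86, 103--120.

\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}, Cambridge: Cambridge University Press.

\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

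\item Veres, S. (1987). Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. \emph{Journal of Time Series Analysis} 8, 345--357.

\item von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\end{enumerate}

\end{document}
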